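# Reaching goals with two funds: the exact worst-case cost of trading only the growth-optimal portfolio

Claude

*Autonomous unpublished manuscript*

#### Abstract

Browne showed that, when market coefficients are deterministic, the probability of reaching a goal by a deadline is maximized by trading only the bond and the growth-optimal portfolio. We determine how much of this result survives when drifts and volatilities are random. The interest rate is deterministic, the vector of risk premiums never vanishes, and the only trading constraint is nonnegative wealth. Suppose that an unrestricted investor, who starts with a fraction $x$ of the discounted goal, can succeed with probability $p$. We find the exact worst-case success probability, over all such markets, of a two-fund investor with any given capital. The guarantee comes from an explicit lookback policy. Markets with two stocks, constant volatilities and bounded drifts come arbitrarily close to it. The worst-case loss of probability is $1/4$ for $x\le 1/2$, and $x(1-x)$ otherwise. For fixed $p<1$ and small $x$, the capital needed to make up the loss in every market is asymptotic to an explicit multiple of $\sqrt x$. Finally, in complete Brownian markets, the worst-case loss from the best menu of $k$ risky funds, offered to investors of all wealth levels, is of order $1/k$.

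*Keywords:* Optimal gambling; portfolio theory; mutual fund theorem; growth-optimal portfolio; digital options; martingale inequalities

AMS 2020 Subject Classification: Primary 91G10; 60G44. Secondary 93E20

## 1. Introduction

Consider an investor who wishes to maximize the probability of reaching a given wealth by a given date. Kulldorff [12] solved this problem for one risky asset, and Browne [5] solved it for many assets with deterministic coefficients. Browne's solution has two parts. The optimal terminal wealth is the payoff of a digital option on the growth-optimal portfolio. Moreover, this payoff can be produced by trading that portfolio and the bond alone. One risky fund therefore serves every goal and every deadline.

The first part rests on the Neyman–Pearson lemma. Apart from the treatment of ties, it remains true in complete markets with random coefficients (Föllmer and Leukert [10]). The second part is a mutual fund theorem, and it is more fragile. As Merton [16] observed, an investor who faces random investment opportunities will generally want to hedge against their deterioration. Liang *et al.* [15] display the resulting hedging demand for goal-reaching objectives in a factor model.

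Much is known about when one risky fund is exactly sufficient. Khanna and Kulldorff [11] treat deterministic coefficients and general increasing utilities. Dokuchaev [9] treats coefficients that are independent of the driving noise. Schachermayer, Sîrbu and Taflin [17] show that it suffices for European options on the growth-optimal portfolio to be replicable from that portfolio, and they prove a converse under a completeness assumption. When separation fails, the cost of ignoring the hedge has been computed in particular models; see, e.g., [13]. We know of no earlier determination of the worst-case cost for goal reaching.

In this paper we find that cost exactly. The two-fund investor has the same information as the unrestricted one, and may take any long or short position in the fund. Theorem 3.1 gives the greatest lower bound on her success probability, for every capital of either investor and every success probability of the unrestricted one. For example, suppose that the unrestricted investor can multiply his discounted wealth by a large factor $M$ with probability $1/2$. Then she can multiply hers by about $\sqrt M$ with the same probability, and in some markets she can do no better.

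Several of our tools are familiar. The upper bound $1/4$ on the loss, taken alone, is an easy relative of the competitive optimality results of Bell and Cover [4] (see Remark 4.1). Our policy uses a running extremum in the manner of Azéma and Yor [3], and of the pathwise proofs of Doob's inequalities in [1]. To bound the two-fund value from above we use the easy half of the duality in [8, 10, 14]. The examples are built from pairs of martingales that move one at a time, as in Burkholder [6] and Aumann and Hart [2], arranged in a staircase of the kind used in [7]. The contribution here is the particular policy, the particular markets, and the fact that they match for all values of the parameters.

The paper is organized as follows. Section 2 sets out the model. Section 3 states the main theorem and the policy. Section 4 draws four explicit consequences, and Section 5 contains the proof of the theorem. In Section 6 we allow more funds.

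## 2. The model

There is a bond with bounded deterministic interest rate $r(t)$, and there are $n$ stocks with prices

$$
dS_i(t)=S_i(t)\Big[\mu_i(t)\,dt+\sum_{j=1}^n\sigma_{ij}(t)\,dW^{(j)}_t\Big],\qquad 0\le t\le T .
$$

Here $W$ is a Brownian motion in a filtration $\{\mathcal F_t\}$ that satisfies the usual conditions. The processes $\mu$ and $\sigma$ are progressively measurable, and $\sigma$ is invertible. Let $\theta=\sigma^{-1}(\mu-r\mathbf 1)$ be the vector of risk premiums. By a *market* we mean any such model in which, almost surely,

$$
\theta_t\ne0\ \text{ for all } t,\qquad \int_0^T|\theta_t|^2\,dt<\infty . \tag{2.1}
$$

The filtration may be larger than that of $W$, so the market need not be complete.

We measure wealth as a fraction of the present value of the goal. A wealth process then has the form

$$
dX_t=h_t'(dW_t+\theta_t\,dt), \tag{2.2}
$$

where $h=\sigma'f$ and $f$ lists the amounts held in the stocks, in the same units. A policy is *admissible* if $h$ is progressively measurable, $\int_0^T|h_t|^2dt<\infty$ almost surely, and $X\ge0$. The goal is reached if $X_T\ge1$.

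The growth-optimal portfolio has weights $\pi^*=(\sigma')^{-1}\theta$. Its discounted value $G$ is strictly positive and satisfies

$$
dG_t=G_t\,\theta_t'(dW_t+\theta_t\,dt),\qquad G_0=1 .
$$

For any process of the form (2.2), nonnegative or not, Itô's formula gives

$$
d(X_t/G_t)=G_t^{-1}(h_t-X_t\theta_t)'\,dW_t , \tag{2.3}
$$

so $X/G$ is a local martingale.

An admissible policy is a *two-fund policy* if $f_t$ is always a scalar multiple of $\pi_t^*$. Equivalently, $dX_t=\beta_t\,dG_t$ for a scalar process $\beta$. Define

$$
V(x)=\sup_{\text{admissible},\ X_0=x}P(X_T\ge1),\qquad 
U(y)=\sup_{\text{two-fund},\ X_0=y}P(X_T\ge1).
$$

For deterministic coefficients, Theorem 3.1 of [5] gives

$$
U(x)=V(x)=\Phi\Big(\Phi^{-1}(x)+\Big(\int_0^T|\theta_t|^2dt\Big)^{1/2}\Big),
$$

where $\Phi$ is the standard normal distribution function.

We call a market *regular* if $\theta$ is bounded and $W$ generates the filtration. A regular market is complete, with risk-neutral measure $d\tilde P=G_T^{-1}dP$, and by [10]

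$$
V(x)=\max\{P(A):A\in\mathcal F_T,\ \tilde P(A)\le x\}. \tag{2.4}
$$

Since $P$ and $\tilde P$ are equivalent and atomless, this function increases continuously from $0$ to $1$ on $[0,1]$.

## 3. The probability that two funds can guarantee

Fix $x,y\in(0,1)$. For parameters $u\in[0,1]$ and $\delta\in(0,1)$, put

$$
L=\ln\frac1\delta,\quad K=\frac1{1-\delta+2u\delta},\quad \rho=\delta K,\quad 
a=4\min\Big\{\frac{y}{2u+L},\ \frac{1-y}{4-2u+L}\Big\}, \tag{3.1}
$$

and define

$$
\Psi(x,p;y)=y+\sup_{u,\delta}\ a\,(p-Kx-\rho u^2). \tag{3.2}
$$

We will often use the relations

$$
1=K+\rho(2u-1),\qquad 0<a\le\frac{2}{2+L}<1 . \tag{3.3}
$$

The bound on $a$ follows by adding the numerators and the denominators in (3.1). It shows that $\Psi$ is nondecreasing and 1-Lipschitz in $p$.

**Theorem 3.1.** *Let $x,y\in(0,1)$.*

*(a) In every market, $U(y)\ge\Psi(x,V(x);y)$.*

*(b) For every $p\in(x,1)$ and $\epsilon>0$ there is a regular market in which*

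$$
V(x)\ge p\qquad\text{and}\qquad U(y)\le\Psi(x,p;y)+\epsilon .
$$

*This market has two stocks, $r=0$, $\sigma$ equal to the identity, and a common drift $\mu_1=\mu_2$ that is positive and bounded.*

*Consequently, for $p\in(x,1)$, the infimum of $U(y)$ over all markets with $V(x)\ge p$ is $\Psi(x,p;y)$.*

The proof is given in Section 5.

**Remark 3.1.** In (b), the bound on the drift depends on $x,y,p$ and $\epsilon$. The growth-optimal portfolio in these markets is a multiple of the equally weighted index. The only extra trade open to the unrestricted investor is the spread between the two stocks, which earns no risk premium.

### 3.1. The policy

Given $u$ and $\delta$, let

$$
D_t=\max\Big\{\rho,\ \max_{s\le t}|G_s-K|\Big\},\qquad
\kappa(D)=\begin{cases}1/(4D),&D\le K,\\[2pt] K/(K+D)^2,&D\ge K.\end{cases}
$$

The investor holds $a\kappa(D_t)$ units of the fund, so that her wealth is

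$$
X_t=y+a\int_0^t\kappa(D_s)\,dG_s . \tag{3.4}
$$

Thus $K$ plays the role of a strike price. She buys the fund at the start, and sells part of her holding whenever its distance from the strike sets a record above $\rho$. Just before the deadline she makes an all-or-nothing bet on the fund (Lemma 5.1). Once $u$ and $\delta$ are chosen, (3.4) uses only the past values of $G$. It needs no model for the future evolution of the coefficients.

### 3.2. A parametric form of the bound

The maximization in (3.2) can be carried out in parametric form. For $\delta\in(0,1)$, set

$$
u_-=\frac{(2x-1+\delta)^+}{1+\delta},\qquad u_+=\min\Big\{1,\frac{2x}{1-\delta}\Big\},\qquad u_*=2y+L\big(y-\tfrac12\big).
$$

Let $u$ be the point of $[u_-,u_+]$ nearest to $u_*$, and define $v$ by

$$
\delta uv+\tfrac12(1-\delta)(u+v)=x . \tag{3.5}
$$

The interval $[u_-,u_+]$ is exactly the set of $u\in[0,1]$ for which (3.5) gives $v\in[0,1]$. With $K$ and $\rho$ as in (3.1), put $w=u(1-v)+v(1-u)$ and

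$$
p_\delta=Kx+\rho\big(2u-uv+\tfrac12wL\big),\qquad 
q_\delta=y+2\rho\big[y\,v(1-u)+(1-y)\,u(1-v)\big]. \tag{3.6}
$$

**Corollary 3.2.** *The function $p_\delta$ is continuous in $\delta$. It tends to $x$ as $\delta\downarrow0$ and to $1$ as $\delta\uparrow1$. For every $\delta\in(0,1)$,*

$$
\Psi(x,p_\delta;y)=q_\delta .
$$

This is also proved in Section 5. For example, if $x=y=1/2$, then $u=1$ and

$$
p_\delta=\frac12+\frac{\delta(3+\delta+L)}{2(1+\delta)^2},\qquad q_\delta=\frac12+\frac{\delta}{(1+\delta)^2}.
$$

TABLE 1: Success probabilities when both investors start with half of the goal.

| $\delta$ | 0.01 | 0.1 | 0.25 | 0.5 | $\uparrow1$ |
|---|---|---|---|---|---|
| Unrestricted | 0.537 | 0.723 | 0.871 | 0.966 | 1 |
| Two funds, worst case | 0.510 | 0.583 | 0.660 | 0.722 | 0.750 |

## 4. Analysis of the bound

### 4.1. The loss of probability

We first give the two investors the same capital.

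**Corollary 4.1.** *The supremum of $V(x)-U(x)$ over all markets is $1/4$ for $0<x\le1/2$, and $x(1-x)$ for $1/2\le x<1$.*

*Proof.* The function $p-\Psi(x,p;x)$ is continuous and nondecreasing in $p$. By Theorem 3.1, the supremum is therefore $1-\Psi(x,1;x)$. Let $\delta\uparrow1$ in Corollary 3.2. In the limit $u=\min\{2x,1\}$, $v=x/u=\max\{1/2,x\}$ and $\rho=1/(2u)$. Hence $q_\delta$ tends to

$$
x+\frac{x(v-u)+u(1-v)}{u}=1-v(1-v). \qquad\square
$$

**Remark 4.1.** No concave utility with values in $[0,1]$ loses more. Let $\varphi:[0,\infty)\to[0,1]$ be concave and nondecreasing, let $X$ be admissible with $X_0=x$, and put $Y=X_T/(xG_T)$. Then

$$
\varphi(X_T)-\varphi(xG_T)\le(1-1/Y)^+\le Y/4 ,
$$

and $EY\le1$ by (2.3). So holding the growth-optimal portfolio costs at most $1/4$. This argument follows the pattern of [4].

When the goal is distant, a success probability below $1/2$ can be essentially squared.

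**Corollary 4.2.** *Let $\psi(p)=p^2$ for $p\le1/2$ and $\psi(p)=p-1/4$ for $p\ge1/2$. If $0<x\le\min\{p,1/2\}$, then*

$$
\psi(p)\le\Psi(x,p;x)\le\psi(p)+x .
$$

*Proof.* Note that $\psi(p)=\max_{0\le\alpha\le1}\alpha(p-\alpha/4)$. Since $1-\delta\le L$, we have $Kx\ge x/(2u+L)\ge a/4$, which gives the upper bound. For the lower bound take $\alpha=\min\{2p,1\}$ and $u=2x/\alpha$, and let $\delta\uparrow1$. Then $a\to\alpha$ and $K,\rho\to\alpha/(4x)$, so $x+a(p-Kx-\rho u^2)\to\psi(p)$. $\square$

A fair bet reaches the goal with probability $x$. The excess $V(x)-x$ is thus the advantage conferred by the market. The two-fund investor cannot be sure of any fixed fraction of it, but she loses at most a logarithmic factor.

**Corollary 4.3.** *For fixed $x\in(0,1)$, as $\Delta\downarrow0$,*

$$
\Psi(x,x+\Delta;x)-x\ \sim\ 4\min\{x,1-x\}\,\frac{\Delta}{\ln(1/\Delta)} .
$$

*Proof.* With $p=x+\Delta$, (3.3) gives

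$$
p-Kx-\rho u^2=\Delta-\rho\big[(u-x)^2+x(1-x)\big].
$$

As $\rho\ge\delta/2$, this is positive only if $\delta<2\Delta/(x(1-x))$, in which case $L\ge\ln(1/\Delta)-O(1)$. The upper bound follows from $a\le4\min\{x,1-x\}/L$. For the lower bound take $u=0$ and $\delta=\Delta/\ln(1/\Delta)$. $\square$

### 4.2. The loss of capital

For $0<x<p<1$, let $y^*(x,p)$ be the infimum of those $y$ such that $U(y)\ge p$ in every market with $V(x)\ge p$.

**Corollary 4.4.** *For fixed $p\in(0,1)$, as $x\downarrow0$,*

$$
y^*(x,p)\sim C(p)\sqrt x,\qquad 
C(p)=\begin{cases}\dfrac1{2(1-p)},&p\le\frac12,\\[8pt]\sqrt{\dfrac p{1-p}},&p\ge\frac12.\end{cases}
$$

*Proof.* Fix $\eta>0$ and let $y=\eta\sqrt x$. We show that

$$
\frac{\Psi(x,p;y)-p}{\sqrt x}\ \longrightarrow\ \chi(\eta):=\eta(1-p)-\min_{0<t\le4\eta}\Big[\frac{p(1-p)}4\,t+\frac1t\Big]. \tag{4.1}
$$

The function $\chi$ is strictly increasing, and substitution shows that it vanishes at $C(p)$. Since $U$ is nondecreasing in every market, (4.1) and Theorem 3.1 prove the corollary.

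Write $s=2u+L$, so that

$$
a=\min\Big\{\frac{4y}s,\ \frac{4(1-y)}{4-4u+s}\Big\}.
$$

If $s=O(\sqrt x)$, the second entry is $1-y+u-s/4+O(x)$, and both $K$ and $\rho$ equal $(1+O(\sqrt x))/s$. If $s\le4y$, then $a$ equals the second entry, because $a<1$. In that case

$$
y+a(p-Kx-\rho u^2)=p+y(1-p)+pu-\frac{ps}4-\big(1+O(\sqrt x)\big)\frac{x+u^2}s+O(x). \tag{4.2}
$$

Take $s=t\sqrt x$ with $t\le4\eta$, $u=ps/2$ and $L=(1-p)s$. This shows that the lower limit in (4.1) is at least $\chi(\eta)$.

In particular $\Psi\ge p-O(\sqrt x)$. The left side of (4.2) is at most $y+ap$, so only parameters with $a\ge1-O(\sqrt x)$ matter in (3.2). These satisfy $s\le4y/a\le4y+O(x)$, and for them (4.2) holds with $\le$ in place of equality. Finally, $pu-u^2/s\le p^2s/4$ and $u^2/s\le s$. Hence the upper limit in (4.1) is at most $\chi(\eta)$. $\square$

Since $C(1/2)=1$, this is the square-root law mentioned in the introduction.

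## 5. Proof of Theorem 3.1

We first verify the guarantee. We then show how to turn a martingale into a market, and finally construct the least favorable markets.

### 5.1. Verification of the guarantee

**Lemma 5.1.** *If $X$ is the wealth under a two-fund policy with $X_0=y$, then $U(y)\ge E\min\{1,X_T\}$.*

*Proof.* Follow the policy until a time $t_0<T$. From then on, let wealth $\hat X$ evolve by

$$
d\hat X_t=\frac{dG_t}{|\theta_t|\,G_t\sqrt{T-t}}=\frac1{\sqrt{T-t}}\Big(\frac{\theta_t'}{|\theta_t|}\,dW_t+|\theta_t|\,dt\Big)
$$

for as long as it lies in $(0,1)$, and hold only the bond afterwards.

On the event $\{0<X_{t_0}<1\}$, the process $\hat X$ stays in $[0,1]$ and has nonnegative drift. It is therefore a submartingale, and Itô's formula for $\hat X^2$ shows that its quadratic variation over $[t_0,T)$ has finite mean. That variation grows at rate $1/(T-t)$ until $\hat X$ leaves $(0,1)$. So the exit occurs before $T$, and the policy is admissible. It follows that $P(\hat X_T\ge1)\ge E\min\{1,X_{t_0}\}$. Now let $t_0\uparrow T$. $\square$

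Fix $u$ and $\delta$, and let $X$ be given by (3.4). By (3.3), $D_0=\rho$. The process $D$ is continuous, and it increases only when $G=K\pm D$. Since $G>0$, the minus sign is possible only when $D<K$. The function $\kappa$ is decreasing and continuously differentiable.

**Lemma 5.2.** *We have $0\le X_t\le1$ for all $t$.*

*Proof.* Integration by parts and (3.3) give

$$
\int_0^t\kappa(D_s)\,dG_s=\kappa(D_t)(G_t-K)-\frac{2u-1}4+\int_0^t(G_s-K)\,|\kappa'(D_s)|\,dD_s . \tag{5.1}
$$

The part of the last integral accumulated while $D\le K$ has absolute value at most $\int_\rho^K dz/(4z)=L/4$.

If $D_t\le K$, the first term on the right of (5.1) lies in $[-1/4,1/4]$. If $D_t>K$, the first term and the remaining part of the integral add up to

$$
\kappa(D_t)(G_t-K)+\int_K^{D_t}z\,|\kappa'(z)|\,dz .
$$

This is at least $-K\kappa(K)=-1/4$. Using $G_t-K\le D_t$ and integrating by parts, we see that it is at most $K\kappa(K)+\int_K^\infty\kappa(z)\,dz=3/4$. In both cases, therefore,

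$$
-\frac{2u+L}4\ \le\ \int_0^t\kappa(D_s)\,dG_s\ \le\ \frac{4-2u+L}4 .
$$

The lemma follows from the definition of $a$. $\square$

Now introduce the function

$$
F(g,D)=g-K+\kappa(D)(K+D-g)^2 .
$$

For $D\le K$ it equals $(g-K+D)^2/(4D)$. We claim that

$$
(g-K)^+\le F(g,D)\le g\qquad\text{whenever } g>0,\ |g-K|\le D . \tag{5.2}
$$

Clearly $F\ge g-K$. The inequality $F\ge0$ is evident for $D\le K$. For $D\ge K$,

$$
F=g-K+K\Big(1-\frac g{K+D}\Big)^2\ge g-\frac{2Kg}{K+D}\ge0 .
$$

Finally, $\kappa(D)(K+D-g)^2\le\min\{D,K\}$ in both cases, so $F\le g$.

The partial derivative $F_D$ vanishes at $g=K+D$. If $D<K$, it also vanishes at $g=K-D$. Hence it vanishes whenever $D_t$ increases. Since $F_{gg}=2\kappa$, Itô's formula gives

$$
dF(G_t,D_t)=F_g\,dG_t+\kappa(D_t)\,d\langle G\rangle_t .
$$

On the other hand,

$$
d(G_tX_t)=\big(X_t+a\kappa(D_t)G_t\big)\,dG_t+a\kappa(D_t)\,d\langle G\rangle_t .
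$$

So $GX-aF(G,D)$ is a constant plus a stochastic integral with respect to $G$. By (2.3), the process

$$
X_t-a\,F(G_t,D_t)/G_t
$$

is a local martingale. It is bounded, by Lemma 5.2 and (5.2), and is thus a martingale. By (3.3), $F(1,\rho)=\rho u^2$. Taking expectations and using (5.2) again, we obtain

$$
EX_T\ \ge\ y-a\rho u^2+a\,E(1-K/G_T)^+ . \tag{5.3}
$$

Let $\bar X$ be any admissible wealth process with $\bar X_0=x$. Then

$$
\mathbf 1\{\bar X_T\ge1\}\le(1-K/G_T)^++K\bar X_T/G_T ,
$$

and $\bar X/G$ is a supermartingale by (2.3). Therefore $E(1-K/G_T)^+\ge V(x)-Kx$. Together with (5.3) and Lemmas 5.1 and 5.2, this gives

$$
U(y)\ge y+a\big(V(x)-Kx-\rho u^2\big).
$$

Taking the supremum over $u$ and $\delta$ proves part (a).

### 5.2. From martingales to markets

It is convenient to build the examples under the risk-neutral measure. Let $\tilde W$ be an $n$-dimensional Brownian motion under a measure $\tilde P$, with its augmented natural filtration. Let $r=0$ and $dS_i=S_i\,d\tilde W^{(i)}$. Wealth processes are then the nonnegative processes of the form $X_0+\int f'd\tilde W$. It remains to choose $P$.

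**Lemma 5.3.** *Let $e$ be a unit vector and $B=e'\tilde W$. Suppose that $G^\circ=1+\int\zeta\,dB$ is a bounded nonnegative $\tilde P$-martingale, and let $\epsilon>0$. Then there is a measure $P$, equivalent to $\tilde P$, under which the model is a regular market with $\theta=\vartheta e$ for a scalar process $\vartheta$, and*

$$
\tilde E|G_T-G^\circ_T|<\epsilon .
$$

*If $\zeta\ge0$, we may take $\vartheta>0$.*

*Proof.* Replacing $G^\circ$ by $(1-\lambda)G^\circ+\lambda$ with $\lambda$ small, we may assume that $G^\circ$ is bounded away from zero. It is then the stochastic exponential of $\int\vartheta^\circ dB$, where $\vartheta^\circ=\zeta/G^\circ$.

Choose bounded adapted step processes $\vartheta^j$, on deterministic time grids, that converge to $\vartheta^\circ$ in $L^2(dt\times\tilde P)$. Replace their values in $(-1/j,1/j)$ by $1/j$. If $\zeta\ge0$, replace all their values below $1/j$ by $1/j$. These changes preserve the convergence.

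The stochastic exponentials $G^j$ of $\int\vartheta^jdB$ satisfy $G_T^j\to G_T^\circ$ in probability. All of these variables are nonnegative with mean one, so the convergence also holds in $L^1$. Fix a large $j$, and put $\vartheta=\vartheta^j$ and $dP=G^j_T\,d\tilde P$.

By Girsanov's theorem, $W=\tilde W-\int\vartheta e\,dt$ is a $P$-Brownian motion. It generates the filtration, because $\tilde W$ can be recovered from it one grid interval at a time. The vector of risk premiums is $\vartheta e$, and the growth-optimal portfolio is $G=G^j$. $\square$

### 5.3. The least favorable markets

Fix $\delta\in(0,1)$, and let $u,v,w,p_\delta,q_\delta$ be as in Section 3.2.

*Step 1: the parameters.* All of these quantities are continuous in $\delta$, and

$$
p_\delta=\frac{x+\delta(2u-uv+wL/2)}{1-\delta+2u\delta}.
$$

As $\delta\downarrow0$ this tends to $x$. As $\delta\uparrow1$, (3.5) gives $uv\to x$. Then $u$ stays away from zero, and $p_\delta\to1$.

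The minimum in (3.1) is attained by its first entry when $u\ge u_*$, and by its second when $u\le u_*$. If $u<u_*$, then $u=u_+$, so $u=1$ or $v=0$. If $u>u_*$, then $u=u_-$, so $u=0$ or $v=1$. In every case, therefore,

$$
y\,v(1-u)=\frac a4(2u+L)\,v(1-u),\qquad (1-y)\,u(1-v)=\frac a4(4-2u+L)\,u(1-v).
$$

Substituting into (3.6), we find

$$
q_\delta=y+a\rho\big(2u-uv-u^2+\tfrac12wL\big)=y+a(p_\delta-Kx-\rho u^2)\le\Psi(x,p_\delta;y). \tag{5.4}
$$

*Step 2: a pair of martingales.* We define a discrete-time martingale $(G^\circ,N)$ under $\tilde P$. At each move one coordinate stays fixed. The other goes to one of two specified values, with the probabilities that preserve its mean. The starting point is

$$
G^\circ_0=1=K+\rho(2u-1),\qquad N_0=K+\rho(2v-1).
$$

First move $G^\circ$ to $K\pm\rho$, and then move $N$ to $K\pm\rho$. The upper values have probabilities $u$ and $v$, respectively. From now on, the process stops as soon as its two coordinates are equal.

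With probability $w$ they are unequal after these two moves. Fix a large integer $m$, and put $\gamma=(K-\rho)/m$. Say that the process is at *level* $s$ when its coordinates are $K-s$ and $K+s$, in either order. At each level $s=\rho,\rho+\gamma,\dots,K-\gamma$, proceed as follows.

1. Move the larger coordinate to $K-s$ or to $K+s+\gamma$. The first outcome has probability $\gamma/(2s+\gamma)$, and it stops the process.
2. If the process has not stopped, move the smaller coordinate to $K+s+\gamma$ or to $K-s-\gamma$. The first outcome has probability $\gamma/(2s+2\gamma)$, and it stops the process. The second leads to level $s+\gamma$.

If level $K$ is reached, the state is $(0,2K)$ or $(2K,0)$. In the first case, stop. In the second, make a last move of $G^\circ$ to $2Km$ or $0$.

We write $G^\circ_T$ and $N_T$ for the final values. The probability of passing from level $s$ to level $s+\gamma$ is $s/(s+\gamma)$. So, starting from level $\rho$, the process reaches level $s$ with probability $\rho/s$. It stops with both coordinates equal to $K+s+\gamma$ with probability

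$$
\frac{\rho\gamma}{(2s+\gamma)(s+\gamma)} .
$$

The coordinates never change order along the staircase, so $(2K,0)$ is reached with unconditional probability $u(1-v)\delta$.

Let $A=\{G^\circ_T>K\}$. As $m\to\infty$, Riemann sums and (3.5) give

$$
\tilde P(A)\to uv+w\int_\rho^K\frac{\rho}{2s^2}\,ds=uv+\tfrac12w(1-\delta)=x, \tag{5.5}
$$

$$
\tilde E[G^\circ_T\mathbf 1_A]\to uv(K+\rho)+w\int_\rho^K\frac{\rho(K+s)}{2s^2}\,ds+2K\delta\,u(1-v)=p_\delta . \tag{5.6}
$$

We can have $G^\circ_T>N_T$ only after a visit to $(2K,0)$. Since $N_0=1+2\rho(v-u)$, it follows that for every $m$

$$
yN_0+\tilde E(G^\circ_T-N_T)^+=y+2\rho y(v-u)+2\rho u(1-v)=q_\delta . \tag{5.7}
$$

*Step 3: the market.* Take $n=2$, and define independent $\tilde P$-Brownian motions

$$
B=\frac{\tilde W^{(1)}+\tilde W^{(2)}}{\sqrt2},\qquad B^\perp=\frac{\tilde W^{(1)}-\tilde W^{(2)}}{\sqrt2}.
$$

Divide $[0,T]$ into $2m+3$ intervals, one for each possible move. A move of $G^\circ$ goes up if the increment of $B$ over its interval exceeds the appropriate quantile. A move of $N$ is decided in the same way by $B^\perp$.

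Interpolate both coordinates by conditional expectations. Within each interval, the moving coordinate is a constant plus the price of a digital call on the corresponding Brownian motion, and such a call has a nonnegative hedge ratio. We thus obtain bounded nonnegative martingales

$$
G^\circ=1+\int\zeta\,dB,\quad\zeta\ge0,\qquad\qquad N=N_0+\int\nu\,dB^\perp .
$$

Let $\epsilon'>0$, and apply Lemma 5.3 with $e=(1,1)'/\sqrt2$ and accuracy $\epsilon'$. The resulting market has $\mu_1=\mu_2=\vartheta/\sqrt2>0$, and it has the form required in part (b).

*Step 4: the two values.* Form a subset $A'$ of $A$ by keeping the fraction $\min\{1,x/\tilde P(A)\}$ of each level set of $G^\circ_T$ within $A$. This is possible because $\tilde P$ is atomless. Then $\tilde P(A')\le x$. By (2.4), (5.5) and (5.6), for large $m$,

$$
V(x)\ \ge\ \tilde E[G_T\mathbf 1_{A'}]\ \ge\ p_\delta-2\epsilon' . \tag{5.8}
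$$

Now let $X$ be the wealth under any two-fund policy with $X_0=y$. Since $dG=G\vartheta\,dB$, the process $X$ is orthogonal to $N$. So $XN$ is a nonnegative $\tilde P$-local martingale, and $\tilde E[X_TN_T]\le yN_0$. Also

$$
G_T\mathbf 1\{X_T\ge1\}\le(G_T-N_T)^++N_TX_T .
$$

Taking expectations under $\tilde P$ and using (5.7), we obtain

$$
U(y)\le q_\delta+\epsilon' . \tag{5.9}
$$

To prove part (b), use Step 1 to choose $\delta$ with $p<p_\delta<p+\epsilon/2$. Take $\epsilon'<\min\{p_\delta-p,\epsilon\}/2$. Then $V(x)\ge p$ by (5.8). By (5.9), (5.4) and the Lipschitz property of $\Psi$, we have $U(y)\le\Psi(x,p;y)+\epsilon$.

Finally, for any $\delta$, part (a) together with (5.8) and (5.9) gives $\Psi(x,p_\delta-2\epsilon';y)\le q_\delta+\epsilon'$. Letting $\epsilon'\downarrow0$ shows that (5.4) is an equality. This proves Corollary 3.2. $\square$

## 6. Adding more funds

One might hope to restore Browne's separation by offering a few more funds, chosen with full knowledge of the market. A *menu of $k$ funds* is a progressively measurable $n\times k$ matrix process. It need not include the growth-optimal portfolio. An investor who uses the menu $\mathcal M$ may hold the bond, but must keep $f_t$ in the column space of $\mathcal M_t$. Let $V_{\mathcal M}(x)$ be the supremum of her success probability, and define

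$$
\Lambda_k=\sup_{\text{regular markets}}\ \inf_{\mathcal M}\ \sup_{0<x<1}\big[V(x)-V_{\mathcal M}(x)\big].
$$

The number of stocks is not restricted.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for every $k\ge1$,*

$$
\frac ck\le\Lambda_k\le\frac1{k+1}.
$$

*Proof.* For the upper bound, choose $x_j$ with $V(x_j)=j/(k+1)$, for $0\le j\le k+1$. For $1\le j\le k$, let the $j$th fund be the policy that replicates the indicator of an optimal event in (2.4) for capital $x_j$. An investor with $x_j\le x<x_{j+1}$ who copies it loses at most $1/(k+1)$. An investor with $x<x_1$ has at most that much to lose.

For the lower bound we work in the setting of Section 5.2. By a change of time scale we may take $T=2$.

*The market.* Let $\tilde W$ have components numbered $0,1,\dots,m$. For $1\le j\le m$, put

$$
\xi_j=\mathbf 1\{\tilde W^{(j)}_1>0\}=\frac12+\int_0^1\nu_j(t)\,d\tilde W^{(j)}_t .
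$$

Under $dt\times\tilde P$, the functions $\nu_j^2$ are integrable and have a common law that does not depend on $m$. Hence there is an absolute integer $C$ such that, for every measurable process $\chi$ with values in $[0,1]$,

$$
\tilde E\int_0^1\chi\,dt\le\frac1C\quad\Longrightarrow\quad\tilde E\int_0^1\nu_j^2\chi\,dt\le\frac1{16}. \tag{6.1}
$$

Take $m=Ck$ and $\eta=1/(100m)$. Let $E_0,\dots,E_m$ be a partition determined by $\tilde W_2^{(0)}-\tilde W_1^{(0)}$, with $\tilde P(E_j)=\eta^j$ for $j\ge1$. Define

$$
G^\circ_2=\sum_{j=1}^m\frac{\xi_j}{m\eta^j}\,\mathbf 1_{E_j}+\frac{1-m^{-1}\sum_j\xi_j}{\tilde P(E_0)}\,\mathbf 1_{E_0}.
$$

This variable has conditional mean one given $\mathcal F_1$. Its martingale is therefore one plus a stochastic integral with respect to $\tilde W^{(0)}$ over $[1,2]$. Lemma 5.3 provides a regular market in which $|P(A)-P^\circ(A)|\le\eta$ for every event $A$, where $dP^\circ=G_2^\circ\,d\tilde P$.

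For $1\le j\le m$, let

$$
x_j=\tfrac12\eta^j+\sum_{i=j+1}^m\eta^i\ \le\ \eta^j\big(\tfrac12+2\eta\big).
$$

This is the $\tilde P$-probability of the event $(E_j\cap\{\xi_j=1\})\cup\bigcup_{i>j}E_i$. By (2.4),

$$
V(x_j)\ge\frac{m-j+1}{2m}-\eta . \tag{6.2}
$$

*An investor whom the menu serves badly.* Given a menu, let $J(t)$ be the orthogonal projection onto its column space. The diagonal entries of $J(t)$ lie in $[0,1]$, and their sum is at most $k$. So there is a $j\in\{1,\dots,m\}$ with $\tilde E\int_0^1J_{jj}\,dt\le k/m=1/C$.

Let $X$ be a wealth process that uses the menu and starts from $x_j$, and put $A=\{X_2\ge1\}$. Then $\tilde P(A)\le x_j\le\eta^j$ and $\tilde P(A\mid\mathcal F_1)\le X_1$. We bound $P^\circ(A)$ in three parts.

- On $E_0\cup\dots\cup E_{j-1}$ we have $G^\circ_2\le2\eta^{1-j}$, so these events contribute at most $2\eta$.
- The events $E_i$ with $i>j$ contribute at most $(m-j)/(2m)$.
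- The event $E_j$ contributes at most $m^{-1}\tilde E[\xi_j\min\{1,X_1/\eta^j\}]$.

Let $Z$ be the process $X/\eta^j$, stopped when it first reaches $1$. It is a $\tilde P$-martingale with values in $[0,1]$, and $\min\{1,X_1/\eta^j\}\le Z_1$. Write $dZ=z'd\tilde W$. Then $\tilde E\int_0^1|z|^2dt=\operatorname{Var}Z_1\le1/4$. Since $z=Jz$, we also have $|z_j|\le J_{jj}^{1/2}|z|$. The Cauchy–Schwarz inequality and (6.1) now give

$$
\tilde E[\xi_jZ_1]=\frac{Z_0}2+\tilde E\int_0^1\nu_jz_j\,dt\ \le\ \Big(\frac14+\eta\Big)+\frac14\cdot\frac12 .
$$

Adding the three parts and passing from $P^\circ$ to $P$, we obtain

$$
V_{\mathcal M}(x_j)\le\frac{m-j}{2m}+\frac3{8m}+4\eta .
$$

Comparison with (6.2) yields

$$
V(x_j)-V_{\mathcal M}(x_j)\ \ge\ \frac1{8m}-5\eta\ \ge\ \frac1{16Ck}. \qquad\square
$$
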